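\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\DriftETI}{\textsf{DriftETI}}
\newcommand{\NeymanSB}{\textsf{NeymanSB}}

\title{Adaptive Experimental Design with Temporal Interference\\ and Drift: A Quadratic Variation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that compares two policies on a single system faces temporal interference, since each policy inherits the state left by the other. When the policies are fixed Markov chains, Glynn, Johari and Rasouli showed that a state-dependent design can outperform switchback experiments by an arbitrary factor. But real systems change during an experiment, which is the main reason that platforms switch at all.

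We determine the best achievable mean squared error, over all adaptive designs and all estimators, when the transitions and rewards of both chains drift in an unknown way. The answer is governed by a budget $B$ on the \emph{quadratic variation} of the drift over the horizon $n$, and it has three regimes. If $B\ll\sqrt n$, drift is free: one attains the time average of the stationary optimal variance, although the total variation may be almost $n^{3/4}$. If $\sqrt n\ll B\ll n/\log^3n$, the whole advantage of state-dependent design disappears, and a switchback with Neyman allocation is optimal, including the constant. If $B\gg n/\log^3n$, no design achieves the root-$n$ rate. These statements hold locally around every environment. The first regime rests on a new estimator whose weights are driven by integral feedback. The other two rest on showing that drift fixed before the experiment can exactly imitate a hidden memory of past treatments.
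\end{abstract}

\section{Introduction}

Consider a ridesharing platform that must choose between two dispatch rules and has one city in which to try them. Whichever rule is running shapes the state that the other will find. Glynn, Johari and Rasouli \cite{GJR} model this \emph{temporal interference} by two unknown Markov chains on a common finite state space, and find the design that minimizes the asymptotic variance of the maximum likelihood estimator (MLE). Their design uses each chain to carry the system to the states where the other needs data. Thanks to this \emph{cooperative exploration}, its variance $V^*$ can be an arbitrarily small fraction of the variance $V^{\sw}$ of the best switchback with long runs.

However, this theory assumes that the two chains never change. A single change point can make the MLE inconsistent (Appendix \ref{app:ex}). The theory of switchbacks \cite{BSZ,HW} goes to the other extreme: it allows arbitrary change over time and makes no use of the state. An experimenter who sees the state of a changing system is left with two questions. How much change can cooperative exploration survive? And what should be done beyond that point?

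We answer both. Let $M_t$ describe the two chains at time $t$, and suppose only that $\sum_t|M_{t+1}-M_t|^2\le B$ (Section \ref{sec:prelim}). The target is the difference in average reward between always running one chain and always running the other. Our main result (Section \ref{sec:eff}) is that, over all designs and estimators,
\[
n\times(\text{local minimax mean squared error})\ \approx\
\begin{cases}
\frac1n\sum_tV^*(M_t), & 1\ll B\ll\sqrt n,\\[2pt]
\frac1n\sum_tV^{\sw}(M_t), & \sqrt n\ll B\ll n/\log^3n,\\[2pt]
\infty, & B\gg n/\log^3n.
\end{cases}
\]
So the design of \cite{GJR} and the switchback each have a range in which they are exactly optimal, and the two ranges meet at $\sqrt n$.

The first regime is wider than one might expect. It includes $o(\sqrt n)$ abrupt changes at unknown times. It also includes every drift of speed $o(n^{-1/4})$, such as a smooth cycle of unknown shape whose period is much longer than $n^{1/4}$. In much of this range, even exact knowledge of the steady state rewards at each time would not give the treatment effect to root-$n$ accuracy. Our estimator (Section \ref{sec:est}) fits no model. It reweights rewards by a feedback rule that makes the bias quadratic in the drift, and it works with any \emph{finite memory} policy, including ordinary Bernoulli randomization (Section \ref{sec:fm}). In Section \ref{sec:designs} we give online designs that attain the two finite bounds. Section \ref{sec:conc} lists what remains open.

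{\bf Related work}. The closest work is \cite{GJR}, which treats constant chains, the MLE, and policies with convergent sampling frequencies. Farias et al.\ \cite{FLPZ} prove a Cram\'er--Rao bound for constant chains under Bernoulli randomization, and \cite{ReVar} studies adaptive data collection in episodic problems. Under arbitrary nonstationarity, Hu and Wager \cite{HW} obtain mean squared error $O(\log n/n)$ from a switchback. We adopt their conditional view of the estimand and, in the second regime, their idea of reweighting burn-in periods. Johari, Peng and Xing \cite{JPX} trade bias against variance under Bernoulli randomization. Neither paper gives an efficiency bound under drift. With independent episodes, efficiency bounds are known to depend on whether the Markov property is assumed \cite{KU}, and without it the optimal design keeps one treatment for a whole episode \cite{LSWZZ}. In our second regime the same conclusion emerges for a system that is Markov and fully observed.

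Several tools are borrowed. Balance equations are used to learn stationary density ratios in \cite{HM,LLTZ}. Feeding back a twice-summed error is familiar from control and from sigma-delta quantization \cite{DD}, and our stability proof uses the averaging method of stochastic approximation \cite{BMP}. The lower bounds use the van Trees inequality \cite{GL}; see \cite{Arm} for efficiency bounds over adaptive designs without interference. Mixtures over correlated signs, and the exponent $1/4$, appear in \cite{RTLV}. Lemma \ref{lem:imitate} is in the spirit of Evans' results \cite{Evans} on the dimension of latent variable models.

\section{Preliminaries}\label{sec:prelim}

{\bf Notation}. Distributions are row vectors and functions are column vectors. We write $|\cdot|$ for the $\ell_1$ norm of a row and the maximum norm of a column, $e_x$ for a unit row vector, $I(\cdot)$ for an indicator, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Constants $C,c>0$ may change from line to line. They never depend on the horizon or on the environment.

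{\bf Time and state space}. Time is $t=0,\dots,n-1$. The state space $S$ is finite with $|S|\ge2$, and $X_0=x_0$.

{\bf Models}. A \emph{model} $M$ gives, for each chain $\ell\in\{1,2\}$ and state $x$, the joint law of the next state $Y\in S$ and the reward $R\in[0,1]$. Its transition matrices are $P(\ell)$ and its mean rewards are $r(\ell)$. Fix two strongly connected aperiodic directed graphs $(S,E_\ell)$ and a number $0<p<1/|S|$. Let $\cM$ be the set of models with $P(\ell,x,y)\ge p$ for $(x,y)\in E_\ell$. The other entries are unrestricted. For some $N$, both graphs contain a walk of length $N$ between any two states. Hence there is $\rho\in(0,1)$ such that, for all distributions $\mu,\mu'$ and all $M_1,\dots,M_k\in\cM$,
\begin{equation}\label{eq:mix}
|(\mu-\mu')P_1(\ell)\cdots P_k(\ell)|\le C\rho^k.
\end{equation}
The \emph{moments} of $M$ are the numbers $\E\{R^jI(Y=y)\mid\ell,x\}$ for $j=0,1,2$. They range over a compact set. We write $|M-M'|$ for the largest difference between corresponding moments.

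{\bf Stationary benchmarks}. For $M\in\cM$, let $\pi(\ell)$ be the stationary distribution of $P(\ell)$ and let $a(\ell)=\pi(\ell)r(\ell)$. Let $g(\ell)$ solve Poisson's equation $a\one+g=r+Pg$ with $g(x_0)=0$. Put
\[
\sigma^2(\ell,x)=\Var(R+g(\ell,Y)\mid\ell,x),\qquad\bar\sigma^2(\ell)=\sum_x\pi(\ell,x)\sigma^2(\ell,x).
\]
By \eqref{eq:mix}, all of these are bounded and Lipschitz in $M$. Let $\mathcal K(M)$ be the set of distributions $\kappa$ on $\{1,2\}\times S$ with $\kappa(1,y)+\kappa(2,y)=\sum_{\ell,x}\kappa(\ell,x)P(\ell,x,y)$ for all $y$. Define
\[
V(M,\kappa)=\sum_{\ell,x}\frac{\pi^2(\ell,x)\sigma^2(\ell,x)}{\kappa(\ell,x)},\quad
V^*(M)=\inf_{\kappa\in\mathcal K(M),\,\kappa>0}V(M,\kappa),\quad
V^{\sw}(M)=(\bar\sigma(1)+\bar\sigma(2))^2.
\]
Here $V^*$ is the optimal variance of \cite{GJR}. Long runs that give chain $\ell$ a share $f(\ell)$ of the time correspond to $\kappa(\ell,x)=f(\ell)\pi(\ell,x)$, and optimizing over $f$ gives $V^{\sw}$. Thus $V^*\le V^{\sw}$.

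{\bf Environments}. An \emph{environment} is an unknown deterministic sequence $\bM=(M_0,\dots,M_{n-1})$ in $\cM$. Its \emph{quadratic variation} is
\[
Q(\bM)=\sum_{t=0}^{n-2}|M_{t+1}-M_t|^2.
\]
We write $\bar V^*(\bM)$ and $\bar V^{\sw}(\bM)$ for the time averages of $V^*(M_t)$ and $V^{\sw}(M_t)$.

{\bf Policies and estimators}. A \emph{policy}, or design, chooses $A_t\in\{1,2\}$ as a randomized function of the history. Then $(X_{t+1},R_{t+1})$ is drawn from $M_t$ given $(A_t,X_t)$, and is observed. We let $\cG_t$ denote everything that has happened just before $A_t$ is drawn. An \emph{estimator} is any function of the full history.

{\bf Treatment effect}. Let $\alpha(\ell)$ be the expectation of $\frac1n\sum_tR_{t+1}$ when chain $\ell$ is run at all times. The treatment effect is $\alpha=\alpha(\bM)=\alpha(2)-\alpha(1)$. In a constant environment it is within $O(1/n)$ of the steady state effect studied in \cite{GJR}.

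\section{Feedback Estimation}\label{sec:est}

Fix a chain $\ell$ and drop it from the notation. Let $G_t(x)$ be the expected total reward from time $t$ to the horizon when chain $\ell$ is run from $X_t=x$, with $G_n=0$. Put $g_t=G_t-G_t(x_0)\one$ and $a_t=G_t(x_0)-G_{t+1}(x_0)$. These satisfy a time-varying Poisson equation:
\begin{equation}\label{eq:poisson}
a_t\one+g_t=r_t+P_tg_{t+1},\qquad g_t(x_0)=0,\qquad\sum_ta_t=n\alpha(\ell).
\end{equation}
Define
\[
\xi_{t+1}=R_{t+1}+g_{t+1}(X_{t+1})-g_t(X_t)-a_t.
\]
Given $\cG_t$ and $A_t=\ell$, this has mean zero. We denote its conditional variance by $\sigma_t^2(\ell,X_t)$.

The estimator has three positive gains $\beta,\gamma,\eta$. It maintains a row vector $v_t\in\mathbb R^S$, starting from $v_0=Z_0=0$:
\begin{align*}
w_t&=I(A_t=\ell)\,v_t(X_t),\\
D_t&=Z_t-w_t(e_{X_t}-e_{x_0}),\\
Z_{t+1}&=Z_t+w_t(e_{X_{t+1}}-e_{X_t})+\beta(1-w_t)e_{x_0},\\
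v_{t+1}&=\eta Z_{t+1}+\gamma\eta^2\textstyle\sum_{s\le t}D_s.
\end{align*}
Running this recursion for each chain gives the \emph{feedback estimator}
\[
\hat\alpha_n=\hat\alpha_n(2)-\hat\alpha_n(1),\qquad\hat\alpha_n(\ell)=\frac1n\sum_tw_t(\ell)R_{t+1}.
\]
It stores $O(|S|)$ numbers and does not use the assignment probabilities.

Think of $w_t$ as a mass carried from $X_t$ to $X_{t+1}$. A true run of chain $\ell$ carries unit mass at every step, and removes from each state what it brought there. The vector $Z_t$ records how far the weighted data have departed from these two properties. The next identity shows that this record accounts for all of the interference.

\begin{proposition}\label{prop:id}
Let $h_t=g_{t+1}+(a_t/\beta)\one$. Under any policy,
\begin{equation}\label{eq:id}
n\big(\hat\alpha_n(\ell)-\alpha(\ell)\big)=\sum_{t=0}^{n-1}w_t\xi_{t+1}+\sum_{t=1}^{n-1}D_t(h_t-h_{t-1})-Z_nh_{n-1}.
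\end{equation}
\end{proposition}

The first sum is a martingale. The first feedback term in $v_t$ keeps $D_t$ bounded, which by itself would give a bias proportional to the total variation of the environment. The second feedback term forces $D_t$ to have limiting mean \emph{exactly} zero in every constant environment. Under drift, both $\E D_t$ and $h_t-h_{t-1}$ are then of the order of the recent drift, so their product is quadratic.

\section{Finite Memory Policies}\label{sec:fm}

To follow a changing system, a policy should forget old data. We work with the following class.

\begin{definition}\label{def:fm}
A \emph{finite memory policy} keeps a memory in a finite set, with a fixed initial value. Write $J_t$ for the pair consisting of $X_t$ and the memory. We require the following.
\begin{enumerate}
\item[(a)] The law of $A_t$ given $\cG_t$ is a fixed function of $J_t$, and gives each chain probability at least some $\zeta>0$.
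\item[(b)] The next memory is drawn from a fixed kernel given $J_t,A_t,X_{t+1}$ and two conditionally independent Bernoulli$(R_{t+1})$ bits.
\item[(c)] There are $j_0,N'$ and $c>0$ such that $\Pr(J_{t+N'}=j_0\mid J_t=j)\ge c$ for all $t$ and $j$, in every environment.
\end{enumerate}
Its \emph{policy limit} $\kappa_M$ is the stationary law of $(A_t,X_t)$ in the constant environment $M$.
\end{definition}

The two bits let the policy learn the first two moments of the rewards, and they make the transition matrix of $J_t$ affine in the moments of $M_t$. Bernoulli randomization is a finite memory policy, as is every stationary Markov policy with positive probabilities. Note that $\kappa_M(\ell,x)\ge\zeta(\zeta p)^N$.

\begin{theorem}\label{thm:est}
Fix a finite memory policy. There are $\beta,\gamma,\eta_0,C>0$, and for each $\eta\in(0,\eta_0]$ a constant $C_\eta$, such that for every $n$ and every environment,
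\[
n\,\E(\hat\alpha_n-\alpha)^2\le\frac1n\sum_tV(M_t,\kappa_{M_t})+C\sqrt\eta+C_\eta\frac{(1+Q(\bM))^2}{n}.
\]
\end{theorem}

The gains depend on neither $n$ nor $Q$. The main difficulty is that a small $Q$ still permits long stretches of violent change, so the recursion must be stable in \emph{every} environment. The proof, in Appendix \ref{app:est}, constructs a single Lyapunov function for all of them.

\section{Drifting Environments: A Characterization of Efficiency}\label{sec:eff}

\subsection{Three Regimes}

\begin{definition}
For a reference environment $\bM$, a radius $\delta\in(0,1)$ and a budget $B$, the \emph{local minimax risk} is
\[
\mathcal R_n(\bM,\delta,B)=\inf\,\sup\Big\{n\,\E_{\bM'}\big(\hat\alpha-\alpha(\bM')\big)^2:\ \max_t|M'_t-M_t|\le\delta,\ Q(\bM')\le B\Big\},
\]
where the infimum is over all policies and all estimators $\hat\alpha$.
\end{definition}

Lower bounds on $\mathcal R_n$ apply even to an experimenter who knows $\bM$ and $\delta$. The designs that give our upper bounds use neither.

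\begin{theorem}\label{thm:main}
Let $B_n\to\infty$, and let $\bM^n$ be any environments of length $n$ with $Q(\bM^n)\le B_n/2$. Write $\mathcal R_n(\delta)=\mathcal R_n(\bM^n,\delta,B_n)$.
\begin{enumerate}
\item[(i)] If $B_n=o(\sqrt n)$, then
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}|\mathcal R_n(\delta)-\bar V^*(\bM^n)|=0.
\]
\item[(ii)] If $B_n/\sqrt n\to\infty$ and $B_n=o(n/\log^3n)$, then
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}|\mathcal R_n(\delta)-\bar V^{\sw}(\bM^n)|=0.
\]
\item[(iii)] If $B_n(\log^3n)/n\to\infty$, then $\mathcal R_n(\delta)\to\infty$ for every $\delta$.
\end{enumerate}
\end{theorem}

The reference may be constant, so all three regimes occur around every pair of chains in $\cM$. The jump at $\sqrt n$ can be arbitrarily large, since $V^{\sw}/V^*$ is unbounded over two-state models (Appendix \ref{app:ex}).

The square in the definition of $Q$ cannot be replaced by a higher power.

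\begin{proposition}\label{prop:quarter}
Let $0<q\le1/10$, $S=\{0,1\}$, $E_1=E_2=S\times S$ and $p=q/2$. There is a model $M$ with $V^*(M)=q^2/2$ such that all policies and estimators satisfy
\[
\liminf_{n\to\infty}\ \sup\Big\{n\,\E_{\bM}(\hat\alpha-\alpha)^2:\ \max_t|M_t-M|\le n^{-1/4}\Big\}\ge q/12.
\]
\end{proposition}

These environments have $\sum_t|M_{t+1}-M_t|^k=o(\sqrt n)$ for every $k>2$. They also show that the speed limit is sharp: steps of size $o(n^{-1/4})$ cost nothing, while steps of size $2n^{-1/4}$ can cost an arbitrarily large factor.

\subsection{Drift Imitates Memory}\label{sec:imitate}

We now describe the idea behind parts (ii) and (iii). Let $U$ be the model with a uniform next state and an independent Bernoulli$(1/2)$ reward, and smooth the reference:
\[
M_t^\circ=(1-\delta/2)M_t+(\delta/2)U.
\]
A \emph{tilt} of $M_t^\circ$ is a model with density $1+\epsilon\varphi$ relative to it. Here $\varphi$ is a function of $(A_t,X_t,X_{t+1},R_{t+1})$, with $|\varphi|\le1$ and mean zero under $M_t^\circ$ given $(A_t,X_t)$. A tilt lies within $|\epsilon|$ of $M_t^\circ$. Since $p<1/|S|$, there is $\epsilon_0\in(0,\delta/2]$ such that all tilts with $|\epsilon|\le\epsilon_0$ belong to $\cM$. They then lie within $\delta$ of $M_t$. In the next lemma, $\xi$ is computed in $\bM^\circ$.

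\begin{lemma}\label{lem:imitate}
Consider a block of times $s,\dots,s+L-1$ and numbers $|c_t(\ell)|\le C$. Let
\[
W=\sum_\ell\sum_{t=s}^{s+L-1}I(A_s=\dots=A_t=\ell)\,c_t(\ell)\,\xi_{t+1}(\ell).
\]
There is $C_1>1$, depending only on $C$, $\delta$ and $\cM$, with the following property. If $|\theta|\le C_1^{-L}$, one can draw tilts with $|\epsilon|\le\epsilon_0$ for this block, before the experiment begins, so that the averaged likelihood ratio of the block is exactly $1+\theta W$. The probability that any time is tilted is at most $C_1^L|\theta|$.
\end{lemma}

Each environment in this mixture is Markov and does not react to the experimenter. Yet the mixture behaves like a system that remembers whether the chain has been switched since time $s$. The parameter $\theta$ moves the treatment effect, and a switch cuts off all information about $\theta$ for the rest of the block. Cooperative exploration is therefore useless for learning it. Since $\theta$ is of order $n^{-1/2}$, only slightly more than $\sqrt n$ blocks need to be tilted, which explains the first threshold.

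Taking $L$ of order $\log n$ forces the experimenter to make runs of that length. During such a run, the reward of the idle chain can move unseen. This explains the second threshold. Proofs are in Appendix \ref{app:eff}.

\section{Two Online Experimental Designs: \DriftETI{} and \NeymanSB}\label{sec:designs}

{\bf The first regime}. \DriftETI{} is a forgetful relative of the \textsf{OnlineETI} design of \cite{GJR}, with parameters $\zeta,k,\lambda$. Its memory holds a Markov policy $q\in[\zeta,1-\zeta]^S$, initially $q\equiv1/2$, and a table with room for $k$ records for each pair $(\ell,x)$, initially empty. Let $\kappa(M,q)$ be the policy limit of $q$ in model $M$. At each time the design does the following.
\begin{enumerate}
\item Run chain 2 with probability $q(X_t)$, and chain 1 otherwise.
\item If row $(A_t,X_t)$ of the table has room, record the next state and the two reward bits.
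\item With probability $\lambda$, \emph{restart}. If the table is full, let $\hat M\in\cM$ be closest to its empirical moments, and choose $q$ to minimize $V(\hat M,\kappa(\hat M,q))$. If it is not full, set $q\equiv1/2$. In both cases, empty the table.
\end{enumerate}
The minimization is the convex program that defines $V^*(\hat M)$, with linear constraints added to keep $q$ in its range.

\begin{theorem}\label{thm:eti}
For every $\varepsilon>0$, the parameters of \DriftETI{} and of the feedback estimator can be chosen so that, for every $n$ and every environment,
\[
n\,\E(\hat\alpha_n-\alpha)^2\le\bar V^*(\bM)+\varepsilon+C_\varepsilon\frac{(1+Q(\bM))^2}{n}.
\]
\end{theorem}

{\bf The second regime}. \NeymanSB{} has parameters $\zeta,\lambda$ and $b<L$. It cuts time into blocks $j=0,1,\dots$ of length $L$. Throughout block $j$ it runs a single chain $A^j$, equal to $\ell$ with probability $f_j(\ell)$. The distribution $f_j$ minimizes $\sum_\ell\hat\sigma^2(\ell)/f(\ell)$ subject to $f\ge\zeta$. Here $\hat\sigma^2(\ell)$ is the value of $\bar\sigma^2(\ell)$ at the closest fit in $\cM$ to the empirical moments of one block, namely the latest among $0,\dots,j-2$ that ran chain $\ell$. If these moments are undefined, we take $f_j\equiv1/2$.

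For each chain, a baseline is updated from the block's average reward $\bar R_j$:
\[
\tilde a_0=0,\qquad\tilde a_{j+1}=\tilde a_j+\lambda I(A^j=\ell)(\bar R_j-\tilde a_j).
\]
Call the first $b$ times of a block its \emph{head} and the rest its \emph{body}. Put $\omega_t=I(A^j=\ell)/f_j(\ell)$ in the body of block $j$, and $\omega_t=I(A^{j-1}=A^j=\ell)/(f_{j-1}(\ell)f_j(\ell))$ in its head. The estimator is $\tilde\alpha_n=\tilde\alpha_n(2)-\tilde\alpha_n(1)$, where, summing over complete blocks,
\[
\tilde\alpha_n(\ell)=\frac1n\sum_{j\ge1}\ \sum_{t\in\text{block }j}\big[\tilde a_{j-1}+\omega_t(R_{t+1}-\tilde a_{j-1})\big].
\]

\begin{theorem}\label{thm:sb}
Let $1\le B_n=o(n/\log^3n)$ and $\varepsilon>0$. The parameters of \NeymanSB{} can be chosen so that, for all large $n$ and every environment with $Q(\bM)\le B_n$,
\[
n\,\E(\tilde\alpha_n-\alpha)^2\le\bar V^{\sw}(\bM)+\varepsilon.
\]
\end{theorem}

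Both theorems are proved in Appendix \ref{app:designs}.

\section{Conclusion}\label{sec:conc}

Cooperative exploration keeps its full value as long as the quadratic variation is $o(\sqrt n)$. Once larger drift must be guarded against, the switchback is optimal for as long as root-$n$ estimation remains possible. Three questions are left open.

First, we do not determine the risk in the critical windows $B\asymp\sqrt n$ and $B\asymp n/\log^3n$, or its rate of growth in the third regime. The experimenter must also decide in advance which regime to plan for.

Second, the lower bound in the second regime uses rare, abrupt changes. If one assumes instead that every step has size at most $n^{-u}$ with $0<u<1/4$, then only short patterns in Lemma \ref{lem:imitate} are available. We expect intermediate efficiency bounds in this case.

Finally, our parameters are tuned to the class $\cM$, and the constants $C_\varepsilon$ that come from the proofs can be very large. Good dependence on the number of states and on the mixing time would be needed before these guarantees could guide tuning in practice.

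\appendix

\section{Examples: Cooperation and Drift}\label{app:ex}

In these examples $S=\{0,1\}$, and the law of the next state does not depend on the current state.

{\bf The value of cooperation}. Let $P(1,x,1)=q<1/2$ and $P(2,x,1)=1-q$. When chain 1 is run in state 1, the reward is Bernoulli$(1/2)$, independently of the next state. Otherwise it equals $1/2$. Then $g=0$, and the only nonzero variance is $\sigma^2(1,1)=1/4$. So $V^{\sw}=q/4$ and $V(M,\kappa)=q^2/(4\kappa(1,1))$. The balance equation gives $\kappa(1,1)\le1-q-(1-2q)\kappa(1,1)$, that is, $\kappa(1,1)\le1/2$. Equality holds if chain 1 is run in state 1 and chain 2 in state 0, and positive $\kappa$ approach this point. Hence $V^*=q^2/2$ and $V^{\sw}/V^*=1/(2q)$.

{\bf One change point defeats the MLE}. In the first half of the experiment, let $P_t(2,x,1)=1-P_t(1,x,1)=1/4$ and let all rewards be zero. In the second half, replace $1/4$ by $3/4$ and let the reward be $X_t$. Then $\alpha\to1/4$. Under fair coin flips, all pooled transition estimates tend to $1/2$, and the pooled reward estimates of the two chains have the same limit. So the MLE tends to $0$.

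{\bf Steady states are the wrong target}. Give chain 1 zero reward. For $L\ge3$ dividing $n$, let
\[
P_t(2,x,1)=\tfrac12+\tfrac14\cos(2\pi t/L),\qquad r_t(2,x)=x\big(\tfrac12+\tfrac14\sin(2\pi t/L)\big),
\]
with deterministic rewards. The steady state effects of the models $M_t$ average to $1/4$, whereas $\alpha=1/4+\sin(2\pi/L)/32+O(1/n)$. For $n^{1/4}\ll L\ll\sqrt n$ the gap is much larger than $n^{-1/2}$. Yet $Q=O(n/L^2)=o(\sqrt n)$, so Theorem \ref{thm:eti} gives efficient estimation of $\alpha$.

\section{Proofs: Sections \ref{sec:est} and \ref{sec:fm}}\label{app:est}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Since $g_{t+1}(x_0)=0$,
\[
(Z_{t+1}-Z_t)h_t=w_t\big(g_{t+1}(X_{t+1})-g_{t+1}(X_t)\big)+(1-w_t)a_t.
\]
Therefore
\[
w_tR_{t+1}-a_t=w_t\xi_{t+1}-(Z_{t+1}-Z_t)h_t-w_t(g_{t+1}-g_t)(X_t).
\]
We have $w_0=0$, and $(g_{t+1}-g_t)(X_t)=(e_{X_t}-e_{x_0})(h_t-h_{t-1})$ for $t\ge1$. Sum over $t$, use \eqref{eq:poisson}, and sum the middle term by parts.
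\end{proof}

\begin{lemma}\label{lem:track}
Let $T_M$, $M\in\cM$, be affine maps of a finite-dimensional affine space into itself, with coefficients Lipschitz in $M$. Suppose every composition of $k$ of them has Lipschitz constant at most $C_0\rho_0^k$, where $0<\rho_0<1$. Then $T_M$ has a unique fixed point $m(M)$, which is Lipschitz in $M$. If $m_{t+1}=T_{M_t}m_t$ with $m_0$ fixed, then $m_t$ is bounded and
\[
\sum_{t<n}|m_t-m(M_t)|^2\le C(1+Q).
\]
\end{lemma}

\begin{proof}
Let $T'_M$ be the linear part. The inverse $(\Id-T'_M)^{-1}=\sum_k(T'_M)^k$ is uniformly bounded, which gives the claims about $m(M)$. Next,
\[
m_{t+1}-m(M_{t+1})=T'_{M_t}\big(m_t-m(M_t)\big)+m(M_t)-m(M_{t+1}).
\]
Hence $|m_t-m(M_t)|\le C\rho_0^t+C\sum_{s<t}\rho_0^{t-s}|M_{s+1}-M_s|$. Apply Young's convolution inequality.
\end{proof}

Let $\mu_t(\ell)$ be the law of $X_t$ when chain $\ell$ is always run. By \eqref{eq:mix}, the lemma applies to $\mu_{t+1}=\mu_tP_t$. It also applies, backward in time, to the map $g\mapsto r+Pg-(r+Pg)(x_0)\one$ on functions vanishing at $x_0$, which takes $g_{t+1}$ to $g_t$. Both $a_t$ and $\sigma_t^2$ are Lipschitz functions of $(M_t,g_{t+1})$. So all these sequences are bounded, and for each chain
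\begin{equation}\label{eq:track}
\sum_t\Big(|\mu_t-\pi|^2+|g_{t+1}-g|^2+|a_t-a|^2+|\sigma_t^2-\sigma^2|^2\Big)\le C(1+Q),
\end{equation}
where $\pi,g,a,\sigma^2$ are evaluated at $M_t$. It follows that the squared increments of $\mu_t$, $g_t$ and $a_t$ also sum to at most $C(1+Q)$.

\begin{proof}[Proof of Theorem \ref{thm:est}]
Fix $\ell$. Constants may depend on the policy. They depend on $\eta$ only when so marked.

\emph{Step 1: a linear recursion.} Put $u_t=\gamma\eta^2\sum_{s<t}D_s$ and $\psi_t=(v_t,u_t)$, so that $\eta Z_t=v_t-u_t$. For an $S\times S$ matrix $F$, let $\mathcal L_F=F-\operatorname{diag}(F\one)$, and define the matrix $H(F)$ by
\[
(v,u)H(F)=\big(v\mathcal L_F-\beta(vF\one)e_{x_0}+\gamma(v-u),\ \ \gamma(v-u)\big).
\]
It is affine in $F$. With $F_t=I(A_t=\ell)e_{X_t}^\top e_{X_{t+1}}$, the estimator's recursion reads
\begin{equation}\label{eq:rec}
\psi_{t+1}=\psi_t\big(\Id+\eta H(F_t)+\eta^2H'_t\big)+\eta(\beta e_{x_0},0),
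\end{equation}
where $H'_t$ is a bounded function of $(A_t,X_t)$. Let $\Phi_{s,t}$ be the product of the matrices in \eqref{eq:rec} over times $s,\dots,t-1$.

Set $c_0=(\zeta p)^{N+1}/(N+1)$. Let $\mathcal F$ be the set of nonnegative matrices whose entries sum to at most 1 and are at least $c_0$ on $E_\ell$. With probability at least $(\zeta p)^{N+1}$, the policy walks to a given $x$ in $N$ steps and then uses a given edge $(x,y)\in E_\ell$ under chain $\ell$. So in every environment
\begin{equation}\label{eq:F}
\E\Big\{\frac1{N+1}\sum_{t=s}^{s+N}F_t\ \Big|\ \cG_s\Big\}\in\mathcal F.
\end{equation}

\emph{Step 2: a common Lyapunov function.} We choose $\beta,\gamma$ so that solutions of $\dot\psi=\psi H(F(\tau))$ decay exponentially, uniformly over piecewise constant paths $F(\cdot)$ in $\mathcal F$.

Let $\Psi(\tau)$ be the transition matrix over $[0,\tau]$ of the continuous time chain with generator $\mathcal L_{F(\cdot)}$. Entrywise, $\mathcal L_F+\Id$ is at least $c_0$ times the adjacency matrix of $E_\ell$. So all transition probabilities over a unit of time are bounded below, and $|z\Psi(\tau)|\le Ce^{-c\tau}|z|$ whenever $z\one=0$. On such vectors define the norm
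\[
|z|_*=\sup_{F(\cdot)}\int_0^\infty|z\Psi(\tau)|\,d\tau,
\]
and choose $K$, valid for both chains, with $|z|_*\le K|z|$. Concatenating paths gives $|z\Psi(\tau)|_*\le|z|_*-\int_0^\tau|z\Psi(\tau')|\,d\tau'$.

Along a solution, let $\nu=e_{x_0}\Psi(\tau)$, $b=v\one$ and $z=v-b\nu$. Write $f=-\beta(vF\one)e_{x_0}+\gamma(v-u)$. Then $\dot b=f\one$ and $\dot z=z\mathcal L_F+f-(f\one)\nu$. The entries of $F\one$ lie in $[c_0,1]$. So the upper right derivatives satisfy
\begin{align*}
\tfrac d{d\tau}|b|&\le-\beta c_0|b|+\beta|z|+\gamma(|v|+|u|),\\
\tfrac d{d\tau}|z|_*&\le-|z|+2K\big(\beta|v|+\gamma(|v|+|u|)\big),\\
\tfrac d{d\tau}|u|&\le\gamma(|v|-|u|).
\end{align*}
Take $\sqrt\beta=\min\{1/2,\,c_0/(8K)\}$ and $\gamma=\beta c_0/20$. Using $|v|\le|b|+|z|$, we get
\[
\tfrac d{d\tau}\big(|b|+\sqrt\beta\,|z|_*+3|u|\big)\le-\tfrac12\beta c_0(|b|+|z|)-\gamma|u|.
\]
The function being differentiated and the magnitude of the right side are both comparable to $|v|+|u|$. This proves the claim.

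\emph{Step 3: stability in mean square.} Choose $T$ so that the solution operator in Step 2 has norm at most $1/4$ over any time at least $T$. Starting at time $s$, form $\lceil T/((N+1)\eta)\rceil$ groups of $N+1$ steps. By \eqref{eq:F}, the matrix product over group $i$ is
\[
\exp\big((N+1)\eta H(\bar F_i)\big)+\eta\,\Xi_i+O(\eta^2),
\]
where $\bar F_i\in\mathcal F$ is determined at the start of the group and the $\Xi_i$ are bounded martingale differences. All partial products over these groups are bounded by a constant.

Let $\Delta_i$ be the true product over the first $i$ groups minus the product of their exponential terms. Expand its squared Frobenius norm. The cross term between $\Xi_i$ and the propagated $\Delta_{i-1}$ has mean zero, so
\[
\E\|\Delta_i\|^2\le(1+C\eta)\,\E\|\Delta_{i-1}\|^2+C\eta^2,
\]
conditionally on $\cG_s$. Thus $\E\|\Delta_i\|^2\le C\eta$ at the last group. For small $\eta$, the whole product therefore has conditional mean squared operator norm at most $1/2$. Iterating,
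\begin{equation}\label{eq:stab}
\E\{\|\Phi_{s,t}\|^2\mid\cG_s\}\le Ce^{-c\eta(t-s)}.
\end{equation}
Since $\psi_t=\eta\sum_{s<t}(\beta e_{x_0},0)\Phi_{s+1,t}$, we obtain $\|\psi_t\|_2\le C$. Hence $\|Z_t\|_2$ and $\|D_t\|_2$ are at most $C_\eta$.

\emph{Step 4: forgetting.} The pair $(J_t,\psi_t)$ is Markov. Let $\chi_t$ be the array $\big(I(J_t=j)(1,\psi_t)\big)_j$. Start two copies at time $s$ from $(j,\psi)$ and $(j',\psi')$, and put $K_0=1+|\psi|+|\psi'|$. Run them independently until their $J$ components meet, and afterward with the same actions, transitions and memory.

By Definition \ref{def:fm}(c), the meeting time has a geometric tail that does not depend on $\eta$. A step moves $\psi_t$ by at most $C\eta(1+|\psi_t|)$, so in $k$ steps each copy moves by at most $C\eta ke^{C\eta k}K_0$. After the meeting, the difference of the copies is multiplied by $\Phi$. Apply \eqref{eq:stab} at the earlier of the meeting time and $t$. For small $\eta$ this gives
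\begin{equation}\label{eq:couple}
\E|\psi_t-\psi'_t|\le Ce^{-c\eta(t-s)}\big(|\psi-\psi'|+\eta K_0\big),\qquad\E|\chi_t-\chi'_t|\le Ce^{-c\eta(t-s)}K_0.
\end{equation}

Given $\cG_s$, any two possible values of $\psi_{s+1}$ differ by at most $C\eta(1+|\psi_s|)$. By the first bound in \eqref{eq:couple}, the martingale increment $\E\{\psi_t|\cG_{s+1}\}-\E\{\psi_t|\cG_s\}$ has $L^2$ norm at most $C\eta e^{-c\eta(t-s)}$. Summing the squares over $s$ gives
\begin{equation}\label{eq:var}
\|\psi_t-\E\psi_t\|_2\le C\sqrt\eta.
\end{equation}
The second bound gives $\|\E\{\chi_t|\cG_s\}-\E\chi_t\|_2\le Ce^{-c\eta(t-s)}$. Now $\E\{D_t|\cG_t\}$ is a fixed linear function of $\chi_t$, and $D_s$ is $\cG_{s+1}$-measurable. Hence
\begin{equation}\label{eq:cov}
|\operatorname{Cov}(D_s(x),D_t(y))|\le C_\eta e^{-c\eta|t-s|}.
\end{equation}

\emph{Step 5: the means.} The array $m_t=\E\chi_t$ satisfies $m_{t+1}=T_{M_t}m_t$, where $T_M$ is linear and its coefficients are affine in the moments of $M$. Consider $T_M$ on the affine hull of the arrays that correspond to single points $(j,\psi)$. Finitely many differences of such arrays span its direction space. So \eqref{eq:couple} verifies the hypothesis of Lemma \ref{lem:track}, and
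\begin{equation}\label{eq:mt}
\sum_t|m_t-m(M_t)|^2\le C_\eta(1+Q).
\end{equation}

To identify $m(M)$, run the constant environment $M$ forever. Then $m_t\to m(M)$, so $\E\psi_t$ converges. It follows that $\E(Z_{t+1}-Z_t)\to0$ and $\E D_t=\E(u_{t+1}-u_t)/(\gamma\eta^2)\to0$. Thus the linear function that takes $m_t$ to $\E D_t$ vanishes at $m(M)$. In any environment, therefore,
\begin{equation}\label{eq:ED}
|\E D_t|\le C_\eta|m_t-m(M_t)|.
\end{equation}

In the constant environment, let $\nu(x)=\lim_t\E\{w_tI(X_t=x)\}$ and $\bar v=\lim_t\E v_t$. The limit $\E(Z_{t+1}-Z_t)\to0$ says that
\[
\nu(P-\Id)+\beta(1-\nu\one)e_{x_0}=0.
\]
Multiplying by $\one$ gives $\nu\one=1$, and then $\nu=\pi$. By \eqref{eq:var}, $|\pi(\ell,x)-\bar v(x)\kappa_M(\ell,x)|\le C\sqrt\eta$. In any environment, \eqref{eq:var} also gives
\[
\E\{w_t^2I(X_t=x)\}\le(\E v_t(x))^2\Pr(A_t=\ell,X_t=x)+C\sqrt\eta.
\]
Comparing the right side with its value at $m(M_t)$ yields
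\begin{equation}\label{eq:w2}
\E\{w_t^2I(X_t=x)\}\le\frac{\pi^2(\ell,x)}{\kappa_{M_t}(\ell,x)}+C\sqrt\eta+C|m_t-m(M_t)|,
\end{equation}
with $\pi$ evaluated at $M_t$.

\emph{Step 6: conclusion.} Subtract the two identities \eqref{eq:id}. Only one chain runs at a time, so the martingale part has second moment $\sum_{t,\ell}\E\{w_t^2(\ell)\sigma_t^2(\ell,X_t)\}$. By \eqref{eq:track}, \eqref{eq:mt}, \eqref{eq:w2} and Cauchy--Schwarz, this is at most
\[
\sum_tV(M_t,\kappa_{M_t})+Cn\sqrt\eta+C_\eta\sqrt{n(1+Q)}.
\]
Next, $\sum_t|h_t-h_{t-1}|^2\le C(1+Q)$. So $\sum_tD_t(h_t-h_{t-1})$ has mean at most $C_\eta(1+Q)$ in absolute value, by \eqref{eq:mt} and \eqref{eq:ED}. Its variance is at most $C_\eta(1+Q)$, by \eqref{eq:cov}. The boundary term has $L^2$ norm at most $C_\eta$. To finish, use $(x+y)^2\le(1+\sqrt\eta)x^2+(1+1/\sqrt\eta)y^2$ and $C_\eta\sqrt{n(1+Q)}\le n\sqrt\eta+C'_\eta(1+Q)$.
\end{proof}

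\section{Proofs: Section \ref{sec:eff}}\label{app:eff}

In this appendix constants may depend on $\delta$. The quantities $g_t,a_t,\xi_{t+1},\sigma_t,\mu_t$ refer to the smoothed environment $\bM^\circ$. Smoothing gives
\[
Q(\bM^\circ)\le B_n/2,\qquad1-P_t^\circ(\ell,x,y)\ge\delta/4,\qquad\sigma_t^2(\ell,x)\ge\delta/8.
\]
The last bound also holds for $\sigma^2(\ell,x)$ at each $M_t^\circ$. Write $\bar\sigma_t^2(\ell)=\sum_x\mu_t(\ell,x)\sigma_t^2(\ell,x)$.

\begin{proof}[Proof of Lemma \ref{lem:imitate}]
Fix $\ell$, a time $t$ in the block with $c_t(\ell)\ne0$, and states $y_s,\dots,y_t$. Define
\begin{align*}
\varphi_u&=I(A_u=\ell,X_u=y_u)\big[I(X_{u+1}=y_{u+1})-P_u^\circ(\ell,y_u,y_{u+1})\big],\qquad s\le u<t,\\
\varphi_t&=I(A_t=\ell,X_t=y_t)\,\xi_{t+1}(\ell)/C_2,
\end{align*}
where $C_2$ bounds $|\xi|$. Each of these defines a tilt. The indicator in $\varphi_{u+1}$ forces $X_{u+1}=y_{u+1}$, so
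\[
\prod_{u=s}^t\varphi_u=I(A_u=\ell,\,X_u=y_u\text{ for }s\le u\le t)\ \frac{\xi_{t+1}(\ell)}{C_2}\prod_{u=s}^{t-1}\big(1-P_u^\circ(\ell,y_u,y_{u+1})\big).
\]
Summing over all choices, we can write $W=\sum_ib_i\prod_{u=s}^{t_i}\varphi_{i,u}$, with at most $2L|S|^L$ terms and $|b_i|\le C^L$.

Select term $i$ with probability $|\theta b_i|\,\epsilon_0^{-(t_i-s+1)}$. These probabilities sum to at most $C_1^L|\theta|$ for a suitable $C_1$. If no term is selected, tilt nothing. If term $i$ is selected, draw signs $\varsigma_s,\dots,\varsigma_{t_i}$ uniformly subject to having product $\operatorname{sign}(\theta b_i)$, and tilt time $u$ by $1+\epsilon_0\varsigma_u\varphi_{i,u}$. A product over a nonempty proper subset of the signs has mean zero. So, given $i$, the likelihood ratio averages to
\[
1+\operatorname{sign}(\theta b_i)\,\epsilon_0^{t_i-s+1}\prod_u\varphi_{i,u}.
\]
Averaging over $i$ gives $1+\theta W$.
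\end{proof}

We use the van Trees inequality \cite{GL} in the following form. Fix $\Lambda>0$. Give $\theta$ the density proportional to $\cos^2(\pi\theta\sqrt n/(2\Lambda))$ on $|\theta|\le\Lambda/\sqrt n$, whose Fisher information is less than $10n/\Lambda^2$. Suppose the likelihood ratio of the data is a polynomial in $\theta$ with bounded coefficients, is bounded away from zero, and has Fisher information $\mathcal I(\theta)$. Then for every statistic $T$ and constant $d$,
\begin{equation}\label{eq:vt}
n\,\E(T-d\theta)^2\ge\frac{d^2}{\E\mathcal I(\theta)/n+10/\Lambda^2}.
\end{equation}
We also use a consequence of \eqref{eq:poisson}. Since $g_0(X_0)=0$ and $g_n=0$, the sum $\sum_t\xi_{t+1}(\ell)$ equals $\sum_t(R_{t+1}-a_t(\ell))$. So for every environment $\bM'$,
\begin{equation}\label{eq:shift}
n\big(\alpha(\bM')-\alpha(\bM^\circ)\big)=\sum_\ell(-1)^\ell\,\E_{\bM',\ell}\sum_t\xi_{t+1}(\ell),
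\end{equation}
where $\E_{\bM',\ell}$ means that chain $\ell$ is always run in $\bM'$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The functions $V^*$ and $V^{\sw}$ are uniformly continuous on $\cM$; for $V^*$ this is shown in Appendix \ref{app:designs}. The upper bounds therefore follow from Theorems \ref{thm:eti} and \ref{thm:sb}. For the same reason, it suffices to prove the lower bounds in (i) and (ii) with $\bM^\circ$ in place of $\bM^n$. We may assume that estimators take values in $[-1,1]$. All error terms below are for fixed $\delta$ and $\Lambda$, and are uniform over policies.

\emph{Part (i).} For each model $M_t^\circ$, the minimizer $\kappa^*$ of $V$ satisfies $\kappa^*\ge\pi^2\sigma^2/V^*\ge c$. So $w=\pi/\kappa^*$ is bounded. The Lagrange conditions give a function $f$ on $S$ with
\begin{equation}\label{eq:kkt}
w^2(\ell,x)\sigma^2(\ell,x)=V^*+f(x)-(P(\ell)f)(x)\qquad\text{for all }\ell,x.
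\end{equation}
The constant is identified as $V^*$ by summing against $\kappa^*$. By \eqref{eq:mix}, we can take $|f|\le C$. Note also that $\sum_{\ell,x}\pi w\sigma^2=V^*$.

Cut time into blocks of length $L\to\infty$, with $L^2B_n=o(n)$. Let $[t]$ be the first time of the block that contains $t$, and let $w_{[t]},f_{[t]}$ belong to $M^\circ_{[t]}$. Then
\begin{equation}\label{eq:freeze}
\sum_t|M_t^\circ-M_{[t]}^\circ|\le L\sqrt{nB_n}=o(n).
\end{equation}
Let $M_t^\theta$ have density $1+\theta(-1)^{A_t}w_{[t]}(A_t,X_t)\xi_{t+1}(A_t)$ relative to $M_t^\circ$. It lies within $C|\theta|$ of $M_t^\circ$, so $\sqrt{Q(\bM^\theta)}\le\sqrt{B_n/2}+C\Lambda$. Thus $\bM^\theta$ is admissible for large $n$.

By \eqref{eq:mix}, $\mu_t^\theta=\mu_t+O(|\theta|)$. So \eqref{eq:shift}, \eqref{eq:track} and \eqref{eq:freeze} give
\[
\alpha(\bM^\theta)-\alpha(\bM^\circ)=\frac\theta n\sum_{t,\ell,x}\mu_t^\theta(\ell,x)w_{[t]}(\ell,x)\sigma_t^2(\ell,x)=\theta\big(\bar V^*(\bM^\circ)+o(1)\big).
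\]
Under any policy the scores are martingale differences. By \eqref{eq:track}, \eqref{eq:kkt} and \eqref{eq:freeze},
\begin{align*}
\mathcal I(\theta)&=(1+o(1))\sum_t\E_\theta\big\{(w_{[t]}^2\sigma_t^2)(A_t,X_t)\big\}\\
&=n\bar V^*(\bM^\circ)+\sum_t\E_\theta\{f_{[t]}(X_t)-f_{[t]}(X_{t+1})\}+o(n).
\end{align*}
The last sum telescopes within each block, so it is $O(n/L)$. Apply \eqref{eq:vt} with $d=\bar V^*(\bM^\circ)$ and $T=\hat\alpha-\alpha(\bM^\circ)$, and then let $\Lambda\to\infty$.

\emph{A prior for parts (ii) and (iii).} Take $L\to\infty$ with
\begin{equation}\label{eq:L}
C_1^L\le n^{1/4},\qquad C_1^L\sqrt n=o(B_n).
\end{equation}
Given $\theta$, apply Lemma \ref{lem:imitate} independently to each complete block of length $L$. The coefficients $c_t(\ell)$ are specified below, and are zero on a final incomplete block. This defines a random environment $\bM'$. Under any policy, the data then have likelihood ratio $\prod_j(1+\theta W_j)$ relative to $\bM^\circ$, and $|\theta W_j|=o(1)$. We need three facts.

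First, $\bM'$ is admissible except with probability $o(1/n)$. Indeed, the expected number of tilted blocks is at most $\Lambda C_1^L\sqrt n/L=o(B_n/L)$. By Chernoff's bound, this number exceeds $B_n/(100L)$ with probability at most $2^{-B_n/(100L)}$. Otherwise,
\begin{equation}\label{eq:budget}
\sqrt{Q(\bM')}\le\sqrt{B_n/2}+2\sqrt{B_n/100}<0.91\sqrt{B_n}.
\end{equation}
Since the loss is bounded, the worst admissible risk is at least the Bayes risk minus $o(1/n)$.

Second, suppose chain $\ell$ is always run. Given $\theta$ and the past, the sum of the $\xi_{t+1}(\ell)$ over a block starting at $s$ has mean
\[
\theta\sum_tc_t(\ell)\,\E_{\bM^\circ,\ell}\{\sigma_t^2(\ell,X_t)\mid X_s\}=\theta\Big(\sum_tc_t(\ell)\bar\sigma_t^2(\ell)+O(1)\Big).
\]
This and \eqref{eq:shift} determine $\E\{\alpha(\bM')\mid\theta\}$ up to $O(|\theta|/L)$. Resampling the tilts of one block changes $\alpha(\bM')$ by at most $CL/n$, and does so with probability at most $2\Lambda n^{-1/4}$. By the Efron--Stein inequality, $\Var(\alpha(\bM')\mid\theta)\le C\Lambda Ln^{-5/4}$. Hence
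\begin{equation}\label{eq:lin}
\|\alpha(\bM')-\alpha(\bM^\circ)-d\theta\|_2=o(n^{-1/2}),\qquad d=\frac1n\sum_{t,\ell}(-1)^\ell c_t(\ell)\bar\sigma_t^2(\ell).
\end{equation}

Third, the block scores $W_j/(1+\theta W_j)$ are martingale differences. Given the past, block $j$ contributes information $(1+o(1))\,\E_{\bM^\circ}\{W_j^2\mid\cG_s\}$, where $s$ is its first time.

\emph{Part (ii).} Put $V_t=(\bar\sigma_t(1)+\bar\sigma_t(2))^2$ and $c_t(\ell)=(-1)^\ell\sqrt{V_t}/\bar\sigma_t(\ell)$. Condition \eqref{eq:L} holds if $L$ grows slowly enough. By \eqref{eq:track}, both $d$ and $\frac1n\sum_tV_t$ equal $\bar V^{\sw}(\bM^\circ)+o(1)$. Under any policy,
\[
\Pr\nolimits_{\bM^\circ}(A_s=\dots=A_t=\ell,\ X_t=x\mid\cG_s)\le\Pr(A_s=\ell\mid\cG_s)\,\big(P_s^\circ(\ell)\cdots P_{t-1}^\circ(\ell)\big)(X_s,x).
\]
The terms of $W_j$ are orthogonal, so \eqref{eq:mix} gives
\[
\E_{\bM^\circ}\{W_j^2\mid\cG_s\}\le\sum_\ell\Pr(A_s=\ell\mid\cG_s)\Big(\sum_tc_t^2(\ell)\bar\sigma_t^2(\ell)+C\Big)=\sum_tV_t+C,
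\]
with sums over the block. Thus $\mathcal I(\theta)/n\le d+o(1)$. Combine \eqref{eq:vt} and \eqref{eq:lin}, and let $\Lambda\to\infty$.

\emph{Part (iii).} Let $c_t(\ell)=0$ in the first half of each block and $c_t(\ell)=(-1)^\ell$ in the second half. Then $d\ge\delta/9$ for large $n$. Take $L=2\lfloor c\log n\rfloor$, with $c$ small enough for \eqref{eq:L}. Since $B_nL^3/n\to\infty$, we can choose $\epsilon_n\to0$ with
\[
\epsilon_n^2L\to\infty,\qquad n\epsilon_n^2/L^2=o(B_n).
\]
Draw an independent uniform sign $\varsigma_{j,\ell}$ for each complete block and each chain. At position $i=0,\dots,L/2-1$ of block $j$, change the Bernoulli parameter in the component $U$ of chain $\ell$ to
\[
\tfrac12+\epsilon_n\varsigma_{j,\ell}\sin(2\pi i/L).
\]
Call the result $\bM^\varsigma$. It remains within $\delta/2$ of the reference. The change adds at most $C\sqrt n\,\epsilon_n/L=o(\sqrt{B_n})$ to \eqref{eq:budget}, so admissibility is preserved.

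The change leaves the transition matrices alone, and adds to the mean rewards an amount that does not depend on the state. So it does not affect $g_t$, or $\xi_{t+1}$ in second halves. In first halves, the tilts in the proof of Lemma \ref{lem:imitate} involve only states and actions. We may therefore apply the same random tilts to $\bM^\varsigma$, independently of $\varsigma$. The three facts above hold given $\varsigma$, with $\bM^\varsigma$ in place of $\bM^\circ$.

Let $\mathcal B_n$ be $n$ times the Bayes risk of a given policy and estimator. Let $N_n$ be the expected number of blocks whose first half uses only one chain. In all other blocks $W_j=0$. In these blocks, the information given the first half is at most $CL$. Apply \eqref{eq:vt} given $\varsigma$, average using Jensen's inequality, and use \eqref{eq:lin}:
\begin{equation}\label{eq:few}
\sqrt{\mathcal B_n}\ge\frac{d}{\sqrt{CLN_n/n+10/\Lambda^2}}-o(1).
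\end{equation}

For a second bound, condition on $\theta$ and the tilts. Then $\alpha(\bM')$ is affine in the signs $\varsigma_{j,\ell}$. Since tilt densities are at least $1/2$, each coefficient has magnitude at least $c\epsilon_nL/n$. The likelihood factorizes over these signs, so they remain independent given the data. If chain $\ell$ is not run in the first half of block $j$, then $\varsigma_{j,\ell}$ does not enter the likelihood and remains uniform. Bounding the risk below by the expected posterior variance gives
\begin{equation}\label{eq:many}
\mathcal B_n\ge c\,\epsilon_n^2L\cdot LN_n/n.
\end{equation}

Suppose $\mathcal R_n(\delta)<K$ along a subsequence. Then some procedures have $\mathcal B_n\le K+o(1)$ along it, for every $\Lambda$. By \eqref{eq:many}, $LN_n/n\to0$. Then \eqref{eq:few} gives $K\ge(\delta/9)^2\Lambda^2/10$, which is false for large $\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quarter}]
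Let $M$ be the first model in Appendix \ref{app:ex}. Put $\epsilon=n^{-1/4}$ and $\Lambda=1/q$. Given $\theta$, draw signs $(\varsigma_j,\varsigma'_j)$ with probability $(1+q\theta\sqrt n\,\varsigma_j\varsigma'_j)/4$, independently for each pair of times $(2j,2j+1)$. At time $2j$, set $P(1,x,1)=q+\epsilon\varsigma_j$. At time $2j+1$, give chain 1 in state 1 a Bernoulli$(1/2+\epsilon\varsigma'_j)$ reward. The averaged likelihood ratio of the pair is
\[
1+4\theta\,I(A_{2j}=A_{2j+1}=1,\ X_{2j+1}=1)\,(R_{2j+2}-1/2).
\]
The event in the indicator has probability at most $q$, so $\mathcal I(\theta)\le(2q+o(1))n$. Also
\[
\alpha=-\frac1n\sum_j(q+\epsilon\varsigma_j)\,\epsilon\varsigma'_j.
\]
Given $\theta$, this has mean $-q\theta/2+O(1/n)$ and variance $O(\epsilon^2/n)$. By \eqref{eq:vt}, the limiting risk is at least $(q/2)^2/(2q+10q^2)\ge q/12$.
\end{proof}

\section{Proofs: Section \ref{sec:designs}}\label{app:designs}

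\begin{proof}[Proof of Theorem \ref{thm:eti}]
The table has finitely many values, and so does $q$ once ties are broken by a fixed rule. Two restarts in a row leave an empty table and $q\equiv1/2$. Take $N\ge2$. From any $J_t$, with probability at least $(\zeta p)^N\lambda^2$, the system is at $x_0$ with this memory after $N$ steps. So \DriftETI{} is a finite memory policy. By Theorem \ref{thm:est}, it suffices to choose $\zeta,k,\lambda$ with $V(M,\kappa_M)\le V^*(M)+C\varepsilon$ for all $M$, where $\varepsilon<1/2$.

\emph{Choice of $\zeta$.} The function $\kappa(M,q)$ is continuous and bounded below on $\cM\times[\zeta,1-\zeta]^S$. So $V(M,\kappa(M,q))$ is uniformly continuous there, and its minimum $V_\zeta(M)$ over $q$ is continuous. For positive $\kappa\in\mathcal K(M)$, the point
\[
\kappa'=(1-\varepsilon)\kappa+\varepsilon\,\kappa(M,1/2)
\]
lies in $\mathcal K(M)$ and has entries at least $c\varepsilon$. By the balance equations, it is the policy limit of $q(x)=\kappa'(2,x)/(\kappa'(1,x)+\kappa'(2,x))$. With $\zeta=c\varepsilon$ we obtain $V^*\le V_\zeta\le V^*/(1-\varepsilon)$. Since $V^*$ is bounded, this also shows that $V^*$ is a uniform limit of continuous functions, and hence continuous.

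\emph{Choice of $k$.} In a constant environment, the first $k$ records of a row after a restart may be drawn in advance as an i.i.d.\ sample. They give unbiased estimates of the moments: one bit estimates $R$, and the product of the two bits estimates $R^2$. By Chebyshev's inequality and uniform continuity, for large $k$ the policy $\hat q$ computed from these samples satisfies $\E V(M,\kappa(M,\hat q))\le V_\zeta(M)+\varepsilon$ for all $M$.

\emph{Choice of $\lambda$.} Consider a large time $t$ and condition on the restart times. As $\lambda\to0$, the time since the last restart and the gap between the last two restarts both tend to infinity in probability. So, uniformly in $M$, the table was full at the last restart with probability $1-o(1)$, and the chain under the resulting policy has since come within $o(1)$ of stationarity. Thus $\kappa_M=\E\kappa(M,\hat q)+o(1)$. Since $V(M,\cdot)$ is convex, $V(M,\kappa_M)\le V_\zeta(M)+2\varepsilon$ for small $\lambda$.
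\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sb}]
Fix $\zeta\in(0,1/2)$, on which constants may depend. Take $b=\lceil\log n/\log(1/\rho)\rceil$. Since $B_n=o(n/\log^3n)$, we can choose $L$ and $\lambda$ with
\[
b/L\to0,\qquad\lambda\to0,\qquad L^3B_n/(\lambda^2n)\to0.
\]
All error terms below are uniform over environments with $Q\le B_n$.

Fix $\ell$ and let $\bar a_t=\mu_tr_t$, so that $\sum_t\bar a_t=n\alpha(\ell)$. For an interval $\mathcal T$, put $\Sigma_{\mathcal T}=\sum_{t\in\mathcal T}(R_{t+1}-\bar a_t)$. Suppose chain $\ell$ is run on $\mathcal T$. By \eqref{eq:poisson}, $\Sigma_{\mathcal T}=\sum_{t\in\mathcal T}\xi_{t+1}+O(1)$. So, given the history at the start of $\mathcal T$,
\begin{equation}\label{eq:Sig}
|\E\Sigma_{\mathcal T}|\le C,\qquad\E\Sigma_{\mathcal T}^2\le\sum_{t\in\mathcal T}\mu_t\sigma_t^2+C\sqrt{|\mathcal T|}.
\end{equation}
If chain $\ell$ is run from at least $b$ steps before $\mathcal T$, then by \eqref{eq:mix} the mean of $\Sigma_{\mathcal T}$, given the history at the start of that run, is $O(1/n)$.

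The omitted first and last blocks contribute $O(L)=o(\sqrt n)$ to $n(\tilde\alpha_n(\ell)-\alpha(\ell))$. A head or body $\mathcal T$ of block $j$, with weight $\omega$, contributes
\begin{equation}\label{eq:parts}
(1-\omega)\sum_{t\in\mathcal T}(\tilde a_{j-1}-\bar a_t)+\omega\,\Sigma_{\mathcal T}.
\end{equation}
The quantities $\tilde a_{j-1},f_{j-1},f_j$ are known before block $j-1$ begins. Given the history at that time, both terms in \eqref{eq:parts} have mean $O(1/n)$. Separating even and odd $j$, the sum of any one type of term has second moment at most $C$ times the sum of the individual second moments, plus $C$. In particular, the terms $\omega\Sigma_{\mathcal T}$ for heads contribute $O(nb/L)=o(n)$.

\emph{Baseline terms.} Let $\Delta_j$ be $\tilde a_j$ minus the average of $\bar a_t$ over block $j$. Let $o_j$ be the oscillation of $\bar a_t$ over blocks $j$ and $j+1$. By \eqref{eq:track} and Cauchy--Schwarz, $\sum_jo_j^2\le CLB_n$. With $I_j=I(A^j=\ell)$,
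\[
\Delta_{j+1}=(1-\lambda I_j)\Delta_j+\lambda I_j\Sigma_{\text{block }j}/L+O(o_j).
\]
Using $f_j\ge\zeta$, \eqref{eq:Sig}, and Young's inequality for the cross terms,
\[
\E\Delta_{j+1}^2\le(1-\lambda\zeta/2)\,\E\Delta_j^2+C\big(\lambda^2/L+\lambda/L^2+o_j^2/\lambda\big).
\]
The first term of \eqref{eq:parts} is at most $CL(|\Delta_{j-1}|+o_{j-1})$ in magnitude. The second moments of these terms therefore sum to at most
\[
C\big(L^2/\lambda+n\lambda+n/L+L^3B_n/\lambda^2\big)=o(n).
\]

\emph{Body terms.} It remains to consider the terms $\omega\Sigma_{\mathcal T}$ for bodies, with chain 1 subtracted from chain 2. Given the history at the start of its block, each such difference has mean $O(1/n)$. So their sum is a martingale up to $O(1)$. We have $\sum_t|M_t-M_{L\lfloor t/L\rfloor}|\le L\sqrt{nB_n}=o(n)$. By this, \eqref{eq:track} and \eqref{eq:Sig}, the second moment of the sum is at most
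\begin{equation}\label{eq:body}
L\sum_j\E\sum_\ell\frac{\bar\sigma^2(\ell)}{f_j(\ell)}+o(n),
\end{equation}
with $\bar\sigma^2$ evaluated at $M_{jL}$.

Fix an integer $K$. With probability at least $1-2(1-\zeta)^K$, both chains are run among blocks $j-K-1,\dots,j-2$. The total variation of the environment over blocks $j-K-1,\dots,j$, averaged over $j$, is $O(KL\sqrt{B_n/n})=o(1)$. Within a block, every state is visited at least $cL$ times with probability $1-o(1)$. The sums that define the empirical moments differ from their compensators by martingales of variance at most $L$.

Take a union bound over the $K$ blocks and then let $K\to\infty$. This shows that the average over $j$ of $\E|\hat\sigma^2(\ell)-\bar\sigma^2(\ell)|$ tends to zero. Finally, replacing any allocation $f$ by $\zeta+(1-2\zeta)f$ shows that
\[
\min_{f\ge\zeta}\sum_\ell\frac{\bar\sigma^2(\ell)}{f(\ell)}\le\frac{V^{\sw}}{1-2\zeta}.
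\]
So \eqref{eq:body} is at most $n\bar V^{\sw}(\bM)/(1-2\zeta)+o(n)$. Choosing $\zeta$ small completes the proof.
\end{proof}

\end{document}
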